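# On the Benefits of Overparameterization for Self-Predictive Learning of Irreversible Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive learning is a standard way to train state representations in reinforcement learning, but its convergence theory assumes symmetric transitions. We study the usual linear model without that assumption. Let the ranges of the transition matrices span $k$ dimensions, and let the representation have $r$ features. From a random start, the self-prediction error vanishes whenever $r\ge k$. The features converge linearly to a basis in which every Bellman backup is linear whenever $r\ge 2k$. Neither threshold can be lowered: with $k-1$ features the dynamics can cycle forever, and with $2k-1$ they can miss part of the transition structure. We also prove polynomial iteration and sample bounds that improve with $r$, and an error bound for transition matrices of any rank. The analysis builds on the direction–magnitude view of weight normalization.

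## 1 Introduction

Many reinforcement learning agents learn features by predicting their own future features, with no gradient through the target (Grill et al., 2020; Schwarzer et al., 2021; Guo et al., 2022). The target moves as the learner does, so it is not clear that training should converge.

This work concerns the model of Tang et al. (2023). For a transition matrix $P\in\mathbb R^{m\times m}$ and orthonormal features $X\in\mathbb R^{m\times r}$, it reads
$$\dot X=(I-XX^\top)PX\Theta^\top,\qquad \Theta=X^\top PX. \tag{1}$$
If $P$ is symmetric, (1) is gradient ascent on $\frac14\|\Theta\|_F^2$. Tang et al. observe that this objective can decrease when $P$ is not symmetric. They leave convergence to future work, along with finite stepsizes, delayed targets and inexact predictors. Khetarpal et al. (2024) add actions and keep the symmetry assumption, which they describe as strong and impractical. It excludes any environment with a step that cannot be undone.

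Our starting point comes from a different problem. Wei et al. (2025) analyze weight normalization (WN) for overparameterized matrix sensing. They split the variable into an orthonormal direction and a free magnitude, and measure progress by principal angles. For positive semidefinite (PSD) $P$, their population iteration discretizes (1), with the encoder as direction and the predictor as magnitude. We show that *the principal angles remain monotone after the gradient structure is lost*.

Monotonicity alone does not give recovery, because without symmetry the target $PX$ can lose rank. Surplus features prevent this. They never move, and they keep supplying random prediction targets. The contributions are as follows.

❖ **Sharp thresholds without symmetry.** The self-prediction error vanishes for $r\ge k$, and recovery at a linear rate holds for $r\ge2k$. This covers any number of actions, constant stepsizes and moving-average targets. Both thresholds are optimal. For one action with simple spectrum, $k+1$ features already give recovery.

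❖ **Rates and robustness.** With constant-factor overparameterization, the initial plateau lasts $\tilde O(m/r)$ steps at fixed conditioning, and perturbations of size $\tilde\Omega(r/m)$ are tolerated. The flow has matching lower bounds up to logarithms. Guarantees for minibatches and for full-rank transitions follow.

❖ **A trained predictor.** The same thresholds suffice when the predictor follows a gradient flow of finite speed and the encoder is never renormalized.

**Table 1.** Guarantees for (1) and its variants.

| Work | Transitions | Guarantee |
|---|---|---|
| Tang et al. (2023); Khetarpal et al. (2024) | symmetric | a trace objective increases |
| Voelcker et al. (2024) | diagonalizable, positive spectrum | non-dominant invariant subspaces are unstable |
| Senge (2026) | symmetric | convergence to an invariant subspace |
| Wei et al. (2025) | PSD, low rank | linear rate |
| **Theorem 3.1** | any, rank at most $r/2$ | recovery at a linear rate |
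| **Corollary 3.3** | any | error bounded through a tail singular value |

### 1.1 Related work

**Self-predictive learning.** Tang et al. (2023) prove that the feature Gram matrix is conserved, and Ni et al. (2024) extend this to actions and histories. Conservation rules out collapse to zero but does not give convergence. For symmetric $P$ and nonsingular $\Theta(0)$, Senge (2026, §10.37.5) reports convergence to an invariant subspace with the inertia of $\Theta(0)$. Voelcker et al. (2024) study local stability. For related models, Arbel et al. (2026) analyze equilibria and their stability, and Han et al. (2026) prove local convergence. We know of no earlier global guarantee for (1) that covers general non-symmetric low-rank transitions.

**Direction–magnitude analysis.** Controlling the component of $X$ outside the target subspace in the PSD order is an idea of Lion et al. (2025) and Wei et al. (2025). Our one-step inequality sharpens theirs and needs no objective function. Its algebra resembles the energy bound for the LMS filter (Hassibi et al., 1996). Determinants of alignment matrices appear in subspace tracking (Zhang and Balzano, 2016). Our genericity lemma is a controllability argument in the style of Wonham (1985).

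**Notational conventions.** We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\lambda_i,\sigma_i$ for eigenvalues and singular values in decreasing order. $\mathsf{St}(m,r)$ is the set of $m\times r$ matrices with orthonormal columns. A tuple $(P_a)$ is identified with the wide matrix $P=[P_1,\dots,P_A]$.

## 2 Problem formulation

The learner sees an observation $o\in\mathbb R^m$, an action $a\in\{1,\dots,A\}$ drawn independently of $o$ with probability $\pi_a>0$, and a next observation $o'$. Assume $\mathbb E[oo^\top]=I$ and $\mathbb E[o'o'^\top\mid a]\preceq I$. The second condition only fixes the time scale, since rescaling $o'$ rescales the stepsize below. Put
$$P_a=\sqrt{\pi_a}\,\mathbb E[oo'^\top\mid a],\qquad\text{so that}\qquad \sum_a\|P_a\|^2\le1.$$
With encoder $X$, target encoder $\bar X$ and predictors $\Theta_a\in\mathbb R^{r\times r}$, the loss is
$$\tfrac12\mathbb E\big\|\pi_a^{-1/2}\Theta_a^\top X^\top o-\bar X^\top o'\big\|^2=\tfrac12\sum_a\|X\Theta_a-P_a\bar X\|_F^2+\text{const}(\bar X). \tag{2}$$

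For a tabular Markov decision process (MDP) with transition matrices $\mathsf T_a$ and state distribution $\rho>0$, encode state $s$ as $e_s/\sqrt{\rho(s)}$. Then $P_a$ is proportional to $\operatorname{diag}(\rho)^{1/2}\mathsf T_a\operatorname{diag}(\rho)^{-1/2}$. Uniform $\rho$ gives the setting of Tang et al. and Khetarpal et al. Other $\rho$ amount to normalizing features and taking gradients in $L^2(\rho)$. Stationarity of $\rho$ is not needed.

**What should be learned.** Let $\mathcal U=\sum_a\operatorname{range}(P_a)$ have dimension $k\ge1$ and orthonormal basis $U$. We say that $X$ *recovers* the dynamics if $\mathcal U\subseteq\operatorname{span}(X)$. In the tabular case this means that every backup $\mathsf T_aV$ is linear in the features. Hence so is the action-value function minus the immediate reward, for every policy and reward.

A block MDP with $k_0$ latent states (Du et al., 2019) has $k\le k_0$. A low-rank MDP of rank $k_0$ (Agarwal et al., 2020) has $k\le Ak_0$.

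### 2.1 Self-prediction via Riemannian updates

As in WN, the magnitude is solved exactly and the direction takes a step on the Stiefel manifold.

> **Algorithm 1 (weight-normalized self-prediction).** Choose $\eta\in(0,\frac14]$ and $\beta\in(0,1]$. Draw $X_0$ uniformly from $\mathsf{St}(m,r)$ and set $\bar X_0=X_0$. For $t=0,1,\dots$:
>
> 1. Magnitude: $\Theta_{a,t}=X_t^\top P_a\bar X_t$.
> 2. Gradient of (2) in $X$: $G_t=\sum_a(X_t\Theta_{a,t}-P_a\bar X_t)\Theta_{a,t}^\top$.
> 3. Direction: $X_{t+1}=(X_t-\eta G_t)(I+\eta^2G_t^\top G_t)^{-1/2}$.
> 4. Target: $\bar X_{t+1}=(1-\beta)\bar X_t+\beta X_{t+1}$.

Since $X_t^\top G_t=0$, step 3 is the polar retraction. By *the flow* we mean the limit $\eta\to0$ with $\beta=1$. For one action it is (1). Throughout,
$$\Pi_t=X_tX_t^\top,\qquad L_t=\sum_a\|(I-\Pi_t)P_a\bar X_t\|_F^2,\qquad q_t=\|(I-\Pi_t)U\|^2,\qquad p_t=1-q_t.$$
Here $L_t$ is the self-prediction error, excluding transition noise, and $q_t$ is the recovery error. The alignment $p_t$ equals $\lambda_{\min}(U^\top\Pi_tU)$.

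## 3 On the benefits of overparameterization

For a subspace $\mathcal Y$, define
$$\mathcal K(\mathcal Y)=\operatorname{span}\{P_{a_1}\cdots P_{a_j}y:\ j\ge1,\ y\in\mathcal Y\}\subseteq\mathcal U.$$
Let $\nu$ be the least dimension of a subspace $\mathcal Y\subseteq\mathcal U^\perp$ with $\mathcal K(\mathcal Y)=\mathcal K(\mathcal U^\perp)$. This many surplus features will suffice. Symmetric transitions have $\nu=0$.

### 3.1 Main results

**Theorem 3.1.** *For any $P$, Algorithm 1 satisfies the following almost surely.*

*i) If $r\ge k$, then $\sum_tL_t\le(4k/\eta)\log(1/p_0)<\infty$. Every limit point of $(X_t)$ spans a subspace invariant under all $P_a$.*

*ii) If $r\ge k+\nu$, then $X_t$ converges at a linear rate, and its limit recovers the dynamics.*

*Always $\nu\le k$, so $r\ge2k$ suffices in ii). If $A=1$ and $P|_{\mathcal U}$ has $k$ distinct complex eigenvalues, then $\nu\le1$. The same statements hold for the flow, with $\int L\,dt$ in place of $\eta\sum_tL_t$.*

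For explicit rates, let $\mathcal W=\mathcal U+\sum_a\operatorname{range}(P_a^\top)$ have dimension $d$ and orthonormal basis $W$. One action gives $d\le2k$, and a block MDP gives $d\le2k_0$. Set
$$\sigma=\sigma_k(P),\qquad \tau=\sigma_k\big([U^\top P_1U,\dots,U^\top P_AU]\big).$$

**Theorem 3.2.** *Let $\beta=1$ and suppose $W^\top\Pi_0W\succeq\alpha I$ with $\alpha>0$. For $r\ge4d$, this holds with $\alpha=r/(144m)$ with probability at least $1-2e^{-r/32}$. Let step $t$ use, in place of $P$, any $\hat P_t$ with $\|\hat P_t-P\|\le\varepsilon\le1$, possibly chosen adaptively. Put $T_\varepsilon=\alpha/(4\eta\varepsilon^2)$, which is infinite for $\varepsilon=0$.*

*i) Gap-free bound. For every integer $1\le T\le T_\varepsilon$,*
$$\frac1T\sum_{t<T}\|(I-\Pi_t)P\|_F^2\le\frac{8d\log(e/\alpha)}{\alpha\eta T}.$$

*ii) Leaving the plateau. Let $\varepsilon\le\alpha\sigma/8$ and $t_0=\lceil16\log(1/\alpha)/(\eta\alpha\sigma^2)\rceil$. For $t_0\le t\le T_\varepsilon$,*
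$$q_t\le\frac12\Big(1-\frac{\eta\alpha\sigma^2}8\Big)^{t-t_0}+\frac{16\varepsilon^2}{\alpha\sigma^2}.$$

*iii) Dimension-free phase. Let $\tau>0$, $\varepsilon\le\tau^2/10$ and $q_{t_1}\le\tau^2/4$. For all $t\ge t_1$,*
$$q_t\le\frac{\tau^2}4\Big(1-\frac{3\eta\tau^2}{32}\Big)^{t-t_1}+\frac{22\varepsilon^2}{\tau^2}.$$

**More features give faster training.** Take $\varepsilon=0$, $\eta=1/4$ and $r\ge4d$. Then $q_t\le\zeta$ after $O\big(\frac{m}{r\sigma^2}\log\frac{em}{r\zeta}\big)$ steps.

The bound also improves on the PSD case, where $d=k$ and $\tau=\sigma=1/\kappa$. There it gives $O\big(\kappa^2\frac mr\log\frac{e\kappa m}r+\kappa^2\log\frac1\zeta\big)$ steps. For $r=4k$, the plateau bound of Wei et al. (2025) is $O(\kappa^4m^4/k^2)$. Wei et al. (2026) obtain $O(\kappa^2m^2)$ with a modified direction step.

**Exact low rank and exact expectations are not needed.** Both can be absorbed into $\hat P_t$. The first consequence is an analogue of the randomized range finder bound (Halko et al., 2011).

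**Corollary 3.3.** *Let $A=\beta=1$, let $P$ have any rank, and let $1\le j\le r/8$. With probability at least $1-2e^{-r/32}$,*
$$\inf_t\|(I-\Pi_t)P\|\le C\,\frac mr\sqrt{j\log\frac{em}r}\;\sigma_{j+1}(P)$$
*for a universal constant $C$.*

If the singular values decay geometrically at a fixed rate, $r=O(\log(m/\zeta))$ features therefore reach error $\zeta$.

**Corollary 3.4.** *Suppose $\|o\|^2,\|o'\|^2\le B$ and $\beta=1$. At each step, draw $n$ fresh transitions per action, fit the predictors by least squares, and take $G_t$ from the empirical version of (2). Let $0<\varepsilon\le 1$ and $n\ge27B\varepsilon^{-2}\log(4mAT/\delta)$. With probability at least $1-\delta$, the first $T$ steps are perturbed steps as in Theorem 3.2.*

### 3.2 A geometric proof sketch

Consider (1), and let $\Psi=U_\perp^\top X$ be the component of the encoder outside $\mathcal U$. Since $U_\perp^\top P=0$, we have $\dot\Psi=-\Psi\Theta\Theta^\top$. The product $\Theta\Theta^\top$ is PSD even if $\Theta$ is far from symmetric. Thus $\Psi\Psi^\top$ decreases, and so does every principal angle. The decrease controls $L$, so limit points are invariant subspaces.

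Two further facts identify the limit. First, the $r-k$ feature directions that start orthogonal to $\mathcal U$ never move. An invariant limit contains them and all their images under products of the $P_a$. Second, the monotonicity holds for every subspace containing $\mathcal U$. Applied to $\mathcal W$, it keeps the encoder aligned with the row space of $P$, so the target stays well conditioned.

## 4 Diving deeper into the thresholds

The next two results concern the flow (1) from a uniformly random start. Rescaling $P$ only rescales time, so we drop the normalization here.

**Theorem 4.1.** *Neither threshold $k$ nor $2k$ in Theorem 3.1 can be lowered.*

*i) For every $k\ge3$ there is a positive, doubly stochastic $P$ of rank $k$ with the following property. For $r=k-1$, with positive probability, $\Pi(t)$ approaches a nonconstant periodic orbit and $L(t)\to3/16$.*

*ii) For every $k\ge1$ there is a stochastic $P$ of rank $k$ with the following property. For $r=2k-1$, with positive probability, $q(t)\ge1/2$ for all $t$.*

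Part i) shows that self-prediction need not converge on irreversible chains. In part ii), $L(t)\to0$ by Theorem 3.1, so a vanishing self-prediction error does not certify recovery. The case $k=1$ also shows that a simple spectrum can require its one surplus feature.

The factor $m/r$ is necessary as well.

**Proposition 4.2.** *Let $P=uu^\top$ with $\|u\|=1$, and drive (1) by $\hat P=P-\varepsilon(I-uu^\top)$. The following holds with probability at least $0.9$. If $\varepsilon=0$, reaching $q\le1/2$ takes time at least $m/(20r)-1$. If $20r/m\le\varepsilon\le1$, then $q(t)\to1$.*

The perturbation here is one allowed by Theorem 3.2. We do not claim that $\hat P$ is stochastic.

## 5 Training the predictor

The exact predictor and the retraction can both be removed. Consider the plain stop-gradient flow of (2), with predictor speed $\mu$:
$$\dot X=\sum_a(P_aX-X\Theta_a)\Theta_a^\top,\qquad\dot\Theta_a=\mu X^\top(P_aX-X\Theta_a). \tag{3}$$

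**Theorem 5.1.** *Start (3) from a uniform $X_0\in\mathsf{St}(m,r)$ and $\Theta_a=0$, with $r\ge k$. Almost surely on the event $\mu p_0\ge1$, the solution is bounded, $X^\top X\succeq I$, and $P_aX-X\Theta_a\to0$ for all $a$. If also $r\ge k+\nu$, the solution converges exponentially fast and its limit recovers the dynamics.*

For $r\ge4k$ and $\mu\ge144m/r$, the event has probability at least $1-2e^{-r/32}$ by Lemma C.1.

## 6 Conclusion

Reading the encoder and predictor as direction and magnitude gives self-predictive learning a Lyapunov function that needs no symmetry. It shows that $k$ features guarantee self-prediction and $2k$ guarantee recovery, and both numbers are optimal.

The results concern linear encoders with whitened inputs, and fixed data distributions. They do not cover nonlinear encoders or Euclidean gradients under a non-uniform state distribution. For $k\le r<k+\nu$ we describe all limit points but do not prove that there is only one.

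## References

- Agarwal, Kakade, Krishnamurthy, Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS.
- Arbel, Terver, Ponce (2026). PEIRA: Why JEPA self-distillation may collapse and how to prevent it. arXiv:2605.17671.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Du, Krishnamurthy, Jiang, Agarwal, Dudík, Langford (2019). Provably efficient RL with rich observations via latent state decoding. ICML.
- Grill et al. (2020). Bootstrap your own latent. NeurIPS.
- Guo et al. (2022). BYOL-Explore: Exploration by bootstrapped prediction. NeurIPS.
- Halko, Martinsson, Tropp (2011). Finding structure with randomness. *SIAM Review*.
- Han, Zhao, Li (2026). Learning macroscopic dynamics without reconstructing microscopic states. arXiv:2609.37392.
- Hassibi, Sayed, Kailath (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing*.
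- Khetarpal et al. (2024). A unifying framework for action-conditional self-predictive reinforcement learning. arXiv:2406.02035.
- Lion, Zhang, Li, He (2025). PoLAR: Polar-decomposed low-rank adapter representation. NeurIPS.
- Ni et al. (2024). Bridging state and history representations: Understanding self-predictive RL. ICLR.
- Schwarzer et al. (2021). Data-efficient reinforcement learning with self-predictive representations. ICLR.
- Senge (2026). LAIF: Autoresearch for the rest of us. arXiv:2612.01141.
- Tang et al. (2023). Understanding self-predictive learning for reinforcement learning. ICML.
- Tian, Chen, Ganguli (2021). Understanding self-supervised learning dynamics without contrastive pairs. ICML.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Voelcker, Kastner, Gilitschenski, Farahmand (2024). When does self-prediction help? arXiv:2406.17718.
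- Wei, Zhang, Li, He (2025). On the benefits of weight normalization for overparameterized matrix sensing. arXiv:2510.01175.
- Wei, Zhang, Li, He (2026). Direction–magnitude decomposition for low-rank matrix optimization. arXiv:2606.31390.
- Wonham (1985). *Linear Multivariable Control: A Geometric Approach*. Springer.
- Zhang, Balzano (2016). Global convergence of a Grassmannian gradient descent algorithm for subspace estimation. AISTATS.

## A Proof strategies and supporting lemmas

The discrete-time results rest on one inequality for the principal angles (Lemma A.1) and its consequences (Lemma A.2). An algebraic argument then identifies the limit (Lemma A.3).

In the first two lemmas, $V\in\mathsf{St}(m,\ell)$ satisfies $\ell\le r$ and $\mathcal U\subseteq\operatorname{span}(V)$. We take $X\in\mathsf{St}(m,r)$ and $\|\bar X\|\le1$. The matrix $X_+$ results from steps 1–3 with $\hat P$ in place of $P$, where $\|\hat P-P\|\le\varepsilon\le1$. Define
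$$F=[P_1\bar X,\dots,P_A\bar X],\qquad S=V^\top FF^\top V\preceq I,\qquad M=V^\top XX^\top V,$$
and define $M_+$ from $X_+$ in the same way.

**Lemma A.1.** *With $H=(M-M^2)^{1/2}$, for every $i\le\ell$,*
$$\lambda_i(M_+)\ge\lambda_i\big(M+\tfrac\eta2HSH\big)-2\eta\varepsilon^2.$$

**Lemma A.2.** *Let $p=\lambda_{\min}(M)$.*

*(a) If $S\succeq\gamma I$ with $\gamma\ge0$, then $\lambda_{\min}(M_+)\ge p+\frac{\eta\gamma}2p(1-p)-2\eta\varepsilon^2$.*

*(b) If $p-2\eta\varepsilon^2\ge b>0$, then*
$$\log\det M_+\ge\log\det M+\tfrac\eta4\|(I-XX^\top)F\|_F^2-2\eta\varepsilon^2\ell/b.$$

**Lemma A.3.** *The bounds on $\nu$ in Theorem 3.1 hold. Moreover, let $r\ge k+\nu$ and $\mathcal N=\operatorname{span}(X_0)\cap\mathcal U^\perp$. Almost surely, the following is true. If an $r$-dimensional subspace $\mathcal X\supseteq\mathcal N$ is invariant under all $P_a$ and satisfies $\mathcal X+\mathcal U^\perp=\mathbb R^m$, then*
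$$\mathcal X=\mathcal U\oplus\mathcal N\qquad\text{and}\qquad\sum_aP_a\mathcal X=\mathcal U.$$

## B Proofs

### B.1 Proof of Lemma A.1

If $\ell=m$, then $M=M_+=I$ and the claim is immediate. Otherwise let $V_\perp$ be an orthonormal basis of the complement of $\operatorname{span}(V)$. Define $\hat F$ from $\hat P$ as $F$ is defined from $P$, and set
$$\Theta=X^\top\hat F,\qquad\Phi=V^\top X,\qquad\Psi=V_\perp^\top X,\qquad K=\Psi\Theta,\qquad J=V_\perp^\top\hat F.$$
We have $\|\hat F-F\|\le\varepsilon$ and $V_\perp^\top F=0$, so $\|J\|\le\varepsilon$. Also $\|\Theta\|\le2$, so $\eta\Theta^\top\Theta\preceq I$.

Since $G=(X\Theta-\hat F)\Theta^\top$,
$$\Psi_+:=V_\perp^\top X_+=\big(\Psi-\eta(K-J)\Theta^\top\big)(I+\eta^2G^\top G)^{-1/2}.$$
The last factor is a contraction. Therefore
$$\begin{aligned}\Psi_+\Psi_+^\top&\preceq\Psi\Psi^\top-\eta(K-J)K^\top-\eta K(K-J)^\top+\eta(K-J)(K-J)^\top\\&=\Psi\Psi^\top-\eta KK^\top+\eta JJ^\top.\end{aligned}$$

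Let $K_0=\Psi X^\top F$. Then $\|K-K_0\|\le\varepsilon$, which gives $KK^\top\succeq\frac12K_0K_0^\top-\varepsilon^2I$. From $FF^\top=VSV^\top$ we get $K_0K_0^\top=\Psi\Phi^\top S\Phi\Psi^\top$. Hence
$$\Psi_+\Psi_+^\top\preceq\Psi Q\Psi^\top+2\eta\varepsilon^2I,\qquad Q=I-\tfrac\eta2\Phi^\top S\Phi\succeq0.$$

Put $D=\Psi^\top\Psi=I-\Phi^\top\Phi$. The PSD matrices $\Psi Q\Psi^\top$ and $D^{1/2}QD^{1/2}$ have the same nonzero eigenvalues, as do $\Psi_+\Psi_+^\top$ and $\Psi_+^\top\Psi_+$. Weyl's inequality yields
$$\lambda_j(\Psi_+^\top\Psi_+)\le\lambda_j(D^{1/2}QD^{1/2})+2\eta\varepsilon^2,\qquad j\le r. \tag{4}$$
For $j>m-\ell$ this holds because the left side is zero.

Write the polar decomposition $\Phi=M^{1/2}R^\top$ with $R\in\mathsf{St}(r,\ell)$. Then $D=I-RMR^\top$ and $D^{1/2}\Phi^\top=RH$. Thus
$$D^{1/2}QD^{1/2}=I-R\big(M+\tfrac\eta2HSH\big)R^\top.$$
Likewise $\Psi_+^\top\Psi_+=I-R_+M_+R_+^\top$ for some $R_+\in\mathsf{St}(r,\ell)$. Take $j=r+1-i$ in (4). ∎

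### B.2 Proof of Lemma A.2

(a) We have $M+\frac\eta2HSH\succeq M+\frac{\eta\gamma}2(M-M^2)$. Since $\gamma\le1$, the map $x\mapsto x+\frac{\eta\gamma}2x(1-x)$ is increasing on $[0,1]$. Apply Lemma A.1 with $i=\ell$.

(b) If $y\ge0$ and $x-y\ge b$, then $\log(x-y)\ge\log x-y/b$. Summing over $i$ in Lemma A.1 gives
$$\log\det M_+\ge\log\det\big(M+\tfrac\eta2HSH\big)-2\eta\varepsilon^2\ell/b.$$
Now factor
$$M+\tfrac\eta2HSH=M^{1/2}\Big(I+\tfrac\eta2(I-M)^{1/2}S(I-M)^{1/2}\Big)M^{1/2}.$$
The claim follows from $\log(1+x)\ge x/2$ on $[0,1]$ and $\operatorname{tr}((I-M)S)=\|(I-XX^\top)F\|_F^2$. ∎

### B.3 Proof of Lemma A.3

**Bounds on $\nu$.** The map $\mathcal K$ respects sums of subspaces. As long as $\mathcal K(\mathcal Y)\ne\mathcal K(\mathcal U^\perp)$, adding a suitable vector of $\mathcal U^\perp$ to $\mathcal Y$ raises $\dim\mathcal K(\mathcal Y)$. This can happen at most $k$ times, so $\nu\le k$.

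Suppose $A=1$ and $P|_{\mathcal U}$ has distinct eigenvalues, with complex eigenvectors $v_1,\dots,v_k$. For $y\in\mathcal U^\perp$ write $Py=\sum_jb_j(y)v_j$. Choose $y$ outside the kernel of every nonzero functional $b_j$. By the Vandermonde determinant, the complex span of $Py,P^2y,\dots$ is $\operatorname{span}\{v_j:b_j\not\equiv0\}$. This contains $\mathcal K(\mathcal U^\perp)$, so $\nu\le1$.

**Genericity.** Almost surely $U^\top X_0$ has rank $k$, so $\dim\mathcal N=r-k$. The law of $\mathcal N$ is invariant under orthogonal maps of $\mathcal U^\perp$. It is therefore the law of the span of $r-k$ independent standard Gaussian vectors $y_i\in\mathcal U^\perp$.

Since $r-k\ge\nu$, some tuple $(y_i)$ generates $\mathcal K(\mathcal U^\perp)$. For that tuple, select a basis among the vectors $P_{a_1}\cdots P_{a_j}y_i$. The Gram determinant of the selected vectors is a nonzero polynomial in $(y_i)$, so it is almost surely nonzero. Hence $\mathcal K(\mathcal N)=\mathcal K(\mathcal U^\perp)$ almost surely.

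**Identification.** Let $\mathcal Z=\sum_aP_a\mathcal X$, so $\mathcal Z\subseteq\mathcal X\cap\mathcal U$. Invariance and $\mathcal N\subseteq\mathcal X$ give
$$\mathcal Z\supseteq\mathcal K(\mathcal N)=\mathcal K(\mathcal U^\perp)\supseteq P_a\mathcal U^\perp.$$
Thus $\mathcal Z\supseteq P_a(\mathcal X+\mathcal U^\perp)=\operatorname{range}(P_a)$ for every $a$. It follows that $\mathcal Z=\mathcal U\subseteq\mathcal X$. Counting dimensions gives $\mathcal X=\mathcal U\oplus\mathcal N$. ∎

### B.4 Proof of Theorem 3.1

Use Lemma A.2 with $V=U$ and $\varepsilon=0$. It applies because $\|\bar X_t\|\le1$ by convexity.

**Part i).** Almost surely $p_0>0$, and Lemma A.2(a) gives $p_t\ge p_0$. We have $\log\det M_0\ge k\log p_0$ and $\log\det M_t\le0$. Summing Lemma A.2(b) proves the bound on $\sum_tL_t$.

The polar factor $X_{t+1}$ is a Frobenius-nearest point of $\mathsf{St}(m,r)$ to $X_t-\eta G_t$. Hence
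$$\|X_{t+1}-X_t\|_F\le2\eta\|G_t\|_F\le2\eta\sqrt{L_t}\to0. \tag{5}$$
The target satisfies
$$\bar X_{t+1}-X_{t+1}=(1-\beta)\big[(\bar X_t-X_t)-(X_{t+1}-X_t)\big],$$
so $\bar X_t-X_t\to0$. Since $L_t\to0$, every limit point $X_*$ has $(I-X_*X_*^\top)P_aX_*=0$ for all $a$.

**Part ii).** Suppose $U^\top X_tc=0$. Then $\Theta_{a,t}^\top c=\bar X_t^\top P_a^\top X_tc=0$. Hence $G_tc=0$ and $X_{t+1}c=X_tc$. By induction, $\mathcal N\subseteq\operatorname{span}(X_t)$ for all $t$.

The span $\mathcal X$ of any limit point is thus invariant and contains $\mathcal N$. It satisfies $\mathcal X+\mathcal U^\perp=\mathbb R^m$ because $p_t\ge p_0$. By Lemma A.3 and compactness, both $\Pi_t$ and $\bar X_t\bar X_t^\top$ converge to the projector $\Pi_*$ onto $\mathcal U\oplus\mathcal N$. The second conclusion of that lemma gives
$$S_t\to U^\top\Big(\sum_aP_a\Pi_*P_a^\top\Big)U\succ0.$$
So $S_t\succeq\gamma I$ for some $\gamma>0$ and all large $t$. Lemma A.2(a) then yields $q_{t+1}\le(1-\eta\gamma p_0/2)q_t$. Since $L_t\le kq_t$, the increments in (5) decay geometrically.

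**The flow.** For $\beta=1$, a step equals $X-\eta G(X)+O(\eta^2)$ uniformly on a compact manifold, with $G$ smooth. From any starting point, the iterates therefore converge to the flow uniformly on bounded time intervals.

The flow inherits $p(t)\ge p_0$, the inclusion of $\mathcal N$, and $\int L\,dt\le4k\log(1/p_0)$. As $L(t)$ is Lipschitz and integrable, it tends to zero. The limit is identified as above, and $S(t)\succeq2\gamma I$ from some time on. Restarting the discretization at that time shows that $q(t)$ decays at rate at least $\gamma p_0/2$. Finally, $\|\dot X\|_F\le\sqrt{kq(t)}$. ∎

### B.5 Proof of Theorem 3.2

The initialization claim is Lemma C.1. Let $\alpha_t=\lambda_{\min}(W^\top\Pi_tW)$. Lemma A.2(a) with $V=W$ and $\gamma=0$ gives
$$\alpha_t\ge\alpha-2\eta\varepsilon^2t\ge\alpha/2,\qquad t\le T_\varepsilon.$$
Since $P_a=P_aWW^\top$, it follows that
$$\sum_aP_a\Pi_tP_a^\top\succeq\tfrac\alpha2PP^\top,\qquad t\le T_\varepsilon. \tag{6}$$

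**Part i).** For $t<T$ we have $\alpha_t-2\eta\varepsilon^2\ge\alpha/2$. Sum Lemma A.2(b) with $V=W$ and $b=\alpha/2$ to obtain
$$\frac\eta4\sum_{t<T}L_t\le d\log\frac1\alpha+\frac{4\eta\varepsilon^2dT}\alpha\le d\log\frac e\alpha.$$
By (6), $L_t\ge\frac\alpha2\|(I-\Pi_t)P\|_F^2$, which proves the claim.

**Part ii).** Set $c=\eta\alpha\sigma^2/4\le1/16$, so that $2\eta\varepsilon^2\le c\alpha/8$. By (6) and Lemma A.2(a) with $V=U$,
$$p_{t+1}\ge h(p_t),\qquad h(p)=p+cp(1-p)-2\eta\varepsilon^2.$$
The function $h$ is increasing and $h(\frac12)\ge\frac12$. For $\alpha\le p\le\frac12$,
$$h(p)\ge(1+3c/8)p\ge e^{c/4}p.$$
Since $\mathcal U\subseteq\mathcal W$, we have $p_0\ge\alpha$. Hence $p_t\ge\frac12$ for $t_0\le t\le T_\varepsilon$. On this range $q_{t+1}\le(1-c/2)q_t+2\eta\varepsilon^2$, and iterating gives the claim.

**Part iii).** Suppose $q_t\le\tau^2/4$. For a unit vector $w\in\mathcal U$, put $v_a=P_a^\top w$. Then $\sum_a\|v_a\|^2\le1$ and $\sum_a\|U^\top v_a\|^2\ge\tau^2$. Using $\|U^\top(I-\Pi_t)\|=\sqrt{q_t}$,
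$$\Big(\sum_a\|\Pi_tv_a\|^2\Big)^{1/2}\ge\Big(\sum_a\|U^\top\Pi_tv_a\|^2\Big)^{1/2}\ge\tau-\sqrt{q_t}\ge\frac\tau2.$$
Apply Lemma A.2(a) with $V=U$, $\gamma=\tau^2/4$ and $p_t\ge3/4$. This gives
$$q_{t+1}\le(1-3\eta\tau^2/32)q_t+2\eta\varepsilon^2.$$
Because $2\varepsilon^2\le3\tau^4/128$, the right side is at most $\tau^2/4$. The recursion therefore holds for all $t\ge t_1$, and summing it proves the claim. ∎

### B.6 Proofs of Corollaries 3.3 and 3.4

**Corollary 3.3.** The case $P=0$ is trivial. Otherwise apply Theorem 3.2 with the rank-$j$ truncated SVD of $P$ as the reference matrix, and with $P$ as its perturbation. Then $d\le2j\le r/4$, $\varepsilon=\sigma_{j+1}(P)$ and $\alpha=r/(144m)$.

If $1\le T_\varepsilon<\infty$, take $T=\lfloor T_\varepsilon\rfloor\ge T_\varepsilon/2$ in part i). Some $t<T$ then satisfies
$$\|(I-\Pi_t)P\|\le\varepsilon+\frac{8\varepsilon}\alpha\sqrt{d\log(e/\alpha)}.$$
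If $\varepsilon=0$, let $T\to\infty$. If $T_\varepsilon<1$, then $\varepsilon/\alpha>1\ge\|P\|$ and the bound is trivial. ∎

**Corollary 3.4.** Let $C_a$ and $\tilde P_a$ be the batch averages of $oo^\top$ and $\sqrt{\pi_a}\,oo'^\top$ for action $a$. The empirical updates are
$$\Theta_a=(X^\top C_aX)^{-1}X^\top\tilde P_aX,\qquad G=\sum_a(C_aX\Theta_a-\tilde P_aX)\Theta_a^\top.$$
Define $\hat P_a=\tilde P_a-(C_a-I)X\Theta_aX^\top$. Then
$$X^\top\hat P_aX=\Theta_a,\qquad X\Theta_a-\hat P_aX=C_aX\Theta_a-\tilde P_aX.$$
So the empirical step is exactly a step of Algorithm 1 with $\hat P$.

Put $\xi=\varepsilon/3$. The centered versions of $oo^\top$ and $oo'^\top$ have norm at most $2B$ and matrix variance at most $B$. By Lemma C.2, each of
$$\|C_a-I\|\le\xi,\qquad\|\tilde P_a-P_a\|\le\xi\sqrt{\pi_a}$$
fails with probability at most $2me^{-n\xi^2/(3B)}$. Take a union bound over the $2AT$ events. When none fails, $\|\Theta_a\|\le\sqrt{\pi_a}(1+\xi)/(1-\xi)\le2\sqrt{\pi_a}$. Hence $\|\hat P_a-P_a\|\le\varepsilon\sqrt{\pi_a}$, and $\|\hat P-P\|\le\varepsilon$. ∎

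### B.7 Proof of Theorem 4.1

Both examples have $r=m-1$, so $\Pi=I-nn^\top$ for a unit vector $n$. Equation (1) gives $\dot n=-\Pi P\Pi P^\top n$. We may write $n=y/\|y\|$, where $y\neq0$ solves
$$\dot y=-P\Pi P^\top y=-P(P^\top y-\theta y),\qquad\theta=n^\top Pn. \tag{7}$$
Moreover, $L=\|P^\top n\|^2-\theta^2$. Since $n(0)$ is uniform, it suffices to find an open set of bad initial points.

**Part i).** Let $m=k$, let $Z$ be the cyclic permutation matrix on three states, and set
$$P=\tfrac12(Z\oplus I_{m-3})+\tfrac1{2m}\mathbf 1\mathbf 1^\top.$$
Let $\mathcal E$ be the plane of zero-sum vectors supported on the first three states. On $\mathcal E$, the matrix $P$ is $\frac12$ times a rotation by $2\pi/3$. On $\mathcal E^\perp$, it is symmetric with eigenvalues in $\{\frac12,1\}$. In particular it has rank $k$.

Split $y=y_1+y_2$ along $\mathcal E\oplus\mathcal E^\perp$, and put $\omega=\|y_2\|^2/\|y_1\|^2$. Then $\theta\le(\omega-\frac14)/(1+\omega)$. Whenever $\theta<0$, equation (7) gives
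$$\tfrac12\tfrac d{dt}\|y_1\|^2=-\big(\tfrac14+\tfrac\theta4\big)\|y_1\|^2,\qquad\tfrac12\tfrac d{dt}\|y_2\|^2\le-\big(\tfrac14-\tfrac\theta2\big)\|y_2\|^2,$$
and so $\dot\omega\le\frac32\theta\omega$.

If $\omega(0)<\frac14$, then $\omega$ is nonincreasing and $\theta$ stays below a negative constant. Hence $\omega\to0$, $\theta\to-\frac14$ and $L\to\frac14-\frac1{16}=\frac3{16}$. Finally, $\dot y_1=-\frac14y_1+\theta Py_1$. The direction of $y_1$ thus rotates with angular speed $|\theta|\sqrt3/4\to\sqrt3/16$.

**Part ii).** Let $m=2k$ and
$$P=\begin{pmatrix}I_k&0\\I_k&0\end{pmatrix},\qquad U=\frac1{\sqrt2}\begin{pmatrix}I_k\\I_k\end{pmatrix}.$$
For $y=(y_1,y_2)$, equation (7) reads $\dot y_1=\dot y_2=-y_2-(1-\theta)y_1$. So $w=y_1-y_2$ is constant.

Put $g=\langle y_2,w\rangle$. Then $1-\theta=-g/\|y\|^2$, and
$$\dot g=g\Big(\frac{\langle y_1,w\rangle}{\|y\|^2}-1\Big).$$
The nonempty open condition $g>0$ is therefore preserved. It implies $\langle y_1,y_2\rangle>0$, so
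$$q=\|U^\top n\|^2=\frac{\|y_1+y_2\|^2}{2\|y\|^2}\ge\frac12.\qquad∎$$

### B.8 Proof of Proposition 4.2

Let $z=X^\top u$, so $p=\|z\|^2$ and $\Theta=(1+\varepsilon)zz^\top-\varepsilon I$. Then $\dot z=(1+\varepsilon)(1-p)\Theta z$, and
$$\dot p=2(1+\varepsilon)\,p(1-p)\big((1+\varepsilon)p-\varepsilon\big).$$
Since $\mathbb Ep_0=r/m$, Markov's inequality gives $p_0<10r/m$ with probability at least $0.9$. For $\varepsilon=0$ we have $\frac d{dt}(1/p)\ge-2$, which gives the time bound. For $20r/m\le\varepsilon\le1$ we have $p_0<\varepsilon/(1+\varepsilon)$, so $p$ decreases to zero. ∎

### B.9 Proof of Theorem 5.1

Write $\Theta=[\Theta_1,\dots,\Theta_A]$, $F=[P_1X,\dots,P_AX]$ and $E=F-X\Theta$. The flow is $\dot X=E\Theta^\top$, $\dot\Theta=\mu X^\top E$. Differentiation gives the known balance law (cf. Tian et al., 2021)
$$X^\top X=I+\Theta\Theta^\top/\mu. \tag{8}$$

**Alignment.** Let $\Phi=U^\top X$ and $\Psi=U_\perp^\top X$. Then $U_\perp^\top E=-\Psi\Theta$, so
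$$\tfrac d{dt}\Psi\Psi^\top=-2\Psi\Theta\Theta^\top\Psi^\top.$$
The singular values of $\Psi$ are thus nonincreasing, and $v:=\|\Psi\Theta\|_F$ satisfies $\int v^2dt\le r/2$. By (8), $\Phi^\top\Phi\succeq I-\Psi^\top\Psi$, with equality at time zero. Comparing the $k$-th eigenvalues gives $\Phi\Phi^\top\succeq p_0I$.

**Residual.** Let $u=\|U^\top E\|_F$, so $\|E\|_F^2=u^2+v^2$. Differentiating gives
$$\tfrac12\tfrac d{dt}\|E\|_F^2=\Big\langle\sum_aP_a^\top E_a,\dot X\Big\rangle-\|\dot X\|_F^2-\mu\|X^\top E\|_F^2.$$
By Cauchy–Schwarz, $\|\sum_aP_a^\top E_a\|_F\le u$. The first two terms therefore sum to at most $u^2/4$.

Next, $X^\top E=\Phi^\top U^\top E-\Psi^\top\Psi\Theta$ and $\|\Psi\|\le1$, so $\|X^\top E\|_F^2\ge p_0u^2/2-v^2$. Using $\mu p_0\ge1$,
$$\tfrac12\tfrac d{dt}\|E\|_F^2\le-\tfrac14\|E\|_F^2+\big(\mu+\tfrac14\big)v^2. \tag{9}$$
Thus $E$ is bounded. By (8), $\|X\|\ge1$ and $\|X\Theta\|=\|X\|\|\Theta\|$. Since $\|X\Theta\|\le\|X\|+\|E\|$, we get $\|\Theta\|\le1+\|E\|$. The solution is therefore bounded and exists for all time. As $v^2$ is integrable, (9) gives $E\to0$.

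**Recovery.** Let $r\ge k+\nu$ and $c\in\ker(U^\top X_0)$. By (8), the vectors $y=\Theta^\top c$ and $z=U^\top Xc$ satisfy
$$\dot z=U^\top Ey,\qquad\dot y=\mu F^\top Uz-(\mu I+\Theta^\top\Theta)y.$$
This linear system starts at zero, so it stays there. Hence $\Theta^\top c=0$ and $Xc$ is constant.

Every limit point $(X_*,\Theta_*)$ now meets the hypotheses of Lemma A.3 with $\mathcal X=\operatorname{span}(X_*)$. So $\operatorname{span}(X_*)=\mathcal U\oplus\mathcal N$, and $X_*\Theta_*=F_*$ has rank $k$.

Let $R\in\mathsf{St}(r,k)$ span the orthogonal complement of $\ker(U^\top X_0)$. We have shown that $\Theta=RR^\top\Theta$ and that every $\Theta_*$ has rank $k$. By compactness, $\Theta\Theta^\top\succeq\gamma RR^\top$ for some $\gamma>0$ and all large $t$. Then
$$\tfrac d{dt}\|\Psi R\|_F^2=-2v^2\le-2\gamma\|\Psi R\|_F^2.$$
So $v\le\|\Theta\|\|\Psi R\|_F$ decays exponentially. By (9), so do $E$, $\dot X$ and $\dot\Theta$. ∎

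## C Other useful lemmas

**Lemma C.1.** *Fix $V\in\mathsf{St}(m,\ell)$, and let $X_0$ be uniform on $\mathsf{St}(m,r)$ with $r\ge4\ell$. With probability at least $1-2e^{-r/32}$, we have $V^\top X_0X_0^\top V\succeq\frac r{144m}I$.*

*Proof.* For an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$, each of
$$\sigma_{\min}\ge\sqrt{n_1}-\sqrt{n_2}-s,\qquad\sigma_{\max}\le\sqrt{n_1}+\sqrt{n_2}+s$$
fails with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

Write $X_0=Z(Z^\top Z)^{-1/2}$ with $Z$ standard Gaussian. Outside an event of probability $e^{-r/32}+e^{-m/2}$, we have $\sigma_\ell(V^\top Z)\ge\sqrt r/4$ and $\|Z\|\le3\sqrt m$. Now use $\sigma_\ell(V^\top X_0)\ge\sigma_\ell(V^\top Z)/\|Z\|$. ∎

**Lemma C.2** (Tropp, 2012, Theorem 1.6). *Let $Z_1,\dots,Z_n$ be independent, centered $m\times m$ matrices. Suppose $\|Z_i\|\le b$, and that $\|\mathbb EZ_iZ_i^\top\|$ and $\|\mathbb EZ_i^\top Z_i\|$ are at most $v$. Then*
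$$\mathbb P\Big(\Big\|\frac1n\sum_iZ_i\Big\|\ge\xi\Big)\le2m\exp\Big(-\frac{n\xi^2}{2v+2b\xi/3}\Big).$$
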